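# A SQUARE-ROOT BARRIER FOR PARTICLE SAMPLING WITH A PRECONDITIONED TRANSPORT OPERATOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preconditioning the chi-squared Wasserstein flow with the inverse Langevin generator gives a continuous-time convergence rate that does not depend on the Poincaré constant. We show that no black-box implementation that tolerates exponentially small evaluation errors can keep this property. Consider targets on $\mathbb R^d$ with a Gaussian warm start, with smoothness and second moment polynomial in $d$, and with Poincaré constant at most $\kappa\le e^{cd}$. Every sampler needs $\sqrt\kappa/\mathrm{poly}(d)$ sequential rounds in the worst case. This holds even if each round makes $e^{cd}$ queries to the exact potential and to $e^{-\Theta(d)}$-accurate values of the transport operator and its slow spectral kernels. For $\kappa\le e^{cd/2}$, we match the bound up to factors polynomial in $d$. The proof hides a path whose later part can be rotated without noticeably changing the slow spectrum, or the transport operator near its earlier part.

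## 1 INTRODUCTION

Langevin diffusion relaxes to its target on the time scale of the Poincaré constant $C_P$. Laplacian-adjusted Wasserstein gradient descent (LAWGD) removes this dependence: for targets with discrete spectrum, its KL divergence is at most $2e^{-t}$ at every time $t\ge1$ (Chewi et al., 2020). Anonymous (2027) interprets LAWGD as a Newton method whose Hessian is frozen at the target. That work identifies the transport operator $\mathcal T=\nabla\mathcal L^{-1}$ as the object to learn, and samples by Euler steps with a low-rank approximation of it.

The convergence guarantee of Anonymous (2027) concerns continuous time, and discretization is left open. Two questions follow. First, if the operator has been learned almost perfectly, can some integrator turn the scale-free rate into a scale-free number of steps? Second, if not, how many steps are necessary? Lower bounds for samplers that query only the potential do not decide either question. The operator $\mathcal T$ solves a global Poisson equation, so its value at one point depends on the whole target and could reveal where the missing mass lies.

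We answer the first question negatively for samplers that use the operator through evaluations and tolerate exponentially small errors in them. We construct smooth, positive, non-log-concave targets on which such samplers need $e^{\Omega(d)}$ rounds, although the ideal flow converges in constant time. The sampler may use any integrator, adaptive step sizes, added noise, and exponentially many particles.

We answer the second question with a matching upper bound. In this oracle model, with a Gaussian warm start and dimension proportional to $\log\kappa$, the optimal number of rounds under $C_P\le\kappa$ is $\sqrt\kappa$ up to polylogarithmic factors. Better learning of the operator, down to exponentially small error, therefore cannot bring the worst-case exponent of the Poincaré constant below $1/2$.

## 2 PRELIMINARIES

We first recall the transport operator. We then define the information available to a sampler and the class of targets. The letter $C$ and all asymptotic notation hide absolute constants, and $d$ is sufficiently large.

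### 2.1 THE TRANSPORT OPERATOR

Let $\pi=e^{-V}$ be a smooth positive density, and let $\gamma$ be the standard Gaussian density. Assume that $\mathcal L=-\Delta+\nabla V\cdot\nabla$ has discrete spectrum $0=\lambda_0<\lambda_1\le\cdots$, with orthonormal eigenfunctions $\phi_k\in L^2(\pi)$. Then $C_P=1/\lambda_1$. We write $P_t=e^{-t\mathcal L}$ and let $\mathcal L^{-1}$ vanish on constants.

With $u_\rho=\rho/\pi-1$, the ideal velocity at $\rho$ is $-\mathcal Tu_\rho$, where $\mathcal T=\nabla\mathcal L^{-1}$. For a function $F$ vanishing on $[1/2,\infty)$, define
$$K_F(x,y)=\sum_{k\ge0}F(\lambda_k)\phi_k(x)\phi_k(y).$$

### 2.2 ORACLES AND TARGETS

Set $c=10^{-6}$, $N=e^{cd}$ and $\delta=N^{-4}$. An *admissible oracle* answers the following queries at points $x,y$ of norm at most $1/\delta$.

- **(O1) Potential.** It returns $V(x)$ and any derivatives of $V$ at $x$, exactly.
- **(O2) Velocity.** Given any probability density $\rho$, it returns $\mathcal Tw(x)$ within $\delta$, where $w=\min\{\rho/\pi,e^{d^2}\}$. This is $\mathcal Tu_\rho(x)$ whenever $\rho\le e^{d^2}\pi$.
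- **(O3) Slow kernels.** Given an $e^{d^2}$-Lipschitz function $F$ vanishing on $[1/2,\infty)$, it returns $(K_F(x,y),\nabla_xK_F(x,y))$ within $\delta$.
- **(O4) Slow eigenvalues.** Given $k$, it returns $\min\{\lambda_k,1/2\}$ within $e^{-d^2}$.

Within these tolerances, the errors may depend arbitrarily on the target and the history. A *$q$-round sampler* is a randomized algorithm that submits $q$ adaptive batches of at most $N$ queries and then outputs a point. Its computation is unrestricted, and it has no other access to $\pi$.

Query (O2) covers the untruncated population dynamics. Query (O3) covers the low-rank particle dynamics, because the rank-$r$ kernel $\sum_{1\le k\le r}\lambda_k^{-1}\nabla\phi_k(x)\phi_k(y)$ equals $\nabla_xK_F(x,y)$ for an allowed $F$ whenever $C_P\le e^d$ and $\lambda_r+e^{-d}\le\min\{\lambda_{r+1},1/2\}$. An Euler step with this kernel and up to $\sqrt N$ particles takes one round. Our hard targets have at most $2\sqrt N$ eigenvalues below $1/2$, so all spectral cutoffs in $(0,1/2)$ outside an exponentially small set are covered.

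For a sufficiently large absolute constant $C_0$, let $\mathcal C(d,\kappa)$ be the class of targets as in Section 2.1 that satisfy
$$\pi\ge\tfrac12\gamma,\qquad \|\nabla^2V\|_{\rm op}\le C_0d^6,\qquad \mathbb E_\pi|x|^2\le C_0d^6,\qquad C_P\le\kappa .$$
The first condition makes $\gamma$ a warm start, with $\chi^2(\gamma\|\pi)\le1$ and $\mathrm{TV}(\gamma,\pi)\le1/2$.

## 3 ROUND COMPLEXITY OF PRECONDITIONED SAMPLING

We state the lower bound in Section 3.1 and show in Section 3.2 that its exponent is optimal. The proofs are in Appendix A.

### 3.1 THE LOWER BOUND

**Theorem 1 (Square-root barrier).** *Let $1\le\kappa\le N$. For every $q$-round sampler, there are a target $\pi\in\mathcal C(d,\kappa)$ and an admissible oracle for which the output law $\widehat\pi$ satisfies*
$$\mathrm{TV}(\widehat\pi,\pi)\ \ge\ \frac12-\frac{Cd^6(q+1)}{\sqrt\kappa}.$$

Thus a sampler with $q+1\ll\sqrt\kappa/d^6$ has essentially the same worst-case error as one that returns its Gaussian initialization. At $\kappa=N$, exponentially many rounds are necessary for error $1/4$.

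**Remark 1 (Random errors suffice).** The same bound holds when (O2)–(O4) return the exact value plus independent Gaussian noise of standard deviation $1/N$ per coordinate. To see this, apply Theorem 1 to the sampler that adds this noise to its own replies. Replacing an admissible reply by the exact one changes the law of the noisy reply by at most $\delta N$ in total variation. We may assume $q\le N$, so the total change is at most $N^2\cdot\delta N=1/N$, which is absorbed into $C$.

### 3.2 A MATCHING UPPER BOUND

**Theorem 2 (Attaining the barrier).** *Fix $\eta\in(0,1)$. For all sufficiently large $d$ and $1\le\kappa\le\sqrt N$, there is a sampler with $O(d^5\sqrt\kappa/\eta)$ rounds whose total variation error is at most $\eta$, for every $\pi\in\mathcal C(d,\kappa)$ and every admissible oracle. Each round makes $O(d^{12}\kappa/\eta^2)$ queries, each to $V$ or to the single field $\mathcal Tu_\gamma$.*

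The sampler walks between small cubes, choosing exits in proportion to the flux of $-\pi\mathcal Tu_\gamma$. The total flux controls the length of the walk, and $\|\mathcal Tu_\gamma\|_\pi\le\sqrt\kappa$. Combining the two theorems gives the following.

**Corollary 3 (Optimal exponent).** *Let $\kappa\to\infty$ and $d=\lceil(2/c)\log\kappa\rceil$. The least number of rounds that guarantees total variation error $1/4$ on $\mathcal C(d,\kappa)$, against all admissible oracles, lies between $\sqrt\kappa/(C\log^6\kappa)$ and $C\sqrt\kappa\log^5\kappa$.*

## 4 HIDING THE TARGET FROM ITS TRANSPORT OPERATOR

We now construct the hard targets (Section 4.1), compare the operators of two of them (Section 4.2), and pass to pointwise oracle replies (Section 4.3). The proofs are in Appendix B.

Set $R=d^3$ and $\varepsilon=1/100$, and let $n\ge3$ be an integer with $3n^2R^2\le N$. A quantity is *negligible* if it is at most $e^{-\Omega(d^3)}$. Multiplying by $e^{O(d^2)}$ preserves this property. A *slow filter* is an $e^{O(d^2)}$-Lipschitz function on $[0,\infty)$ that vanishes on $[1/2,\infty)$.

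### 4.1 TARGETS ALONG A PATH

Take unit vectors $\theta_1,\dots,\theta_n$ with $\theta_i\perp\theta_{i+1}$. Let $\Gamma:[0,n]\to\mathbb R^d$ be the piecewise affine path with $\Gamma(0)=0$ and $\Gamma(i)=R\theta_i$. Edge $i$ is $\Gamma([i-1,i])$, and $E_i$ is its closed $\varepsilon R$-neighborhood. For $i\ge2$ and $x\in E_i$,
$$\langle x,\theta_{i-1}+\theta_i\rangle\ge0.98R,\qquad R/2\le|x|\le(1+\varepsilon)R. \tag{1}$$
The path is *good* if $|\langle\theta_i,\theta_l\rangle|\le\varepsilon$ for all $i\ne l$.

Let $\nu\propto e^{-U}$ be the smooth density supported on the ball of radius $\varepsilon R$, where
$$U(z)=\frac{|z|^2}{2\,(1-|z|^2/(\varepsilon R)^2)}.$$
The target associated with $\Gamma$ is
$$\pi(x)=\frac12\gamma(x)+\frac1{2n}\int_0^n\nu(x-\Gamma(s))\,ds. \tag{2}$$
Write $p_x$ for the density, relative to $\pi$, of the Langevin diffusion at time $d$ when started from $x$.

**Proposition 4 (Regularity).** *The target (2) has the following properties.*

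1. *It belongs to $\mathcal C(d,3n^2R^2)$.*
2. *$\nabla V(x)=\alpha(x)(x-\bar v(x))$, where $1\le\alpha\le C$ and $\bar v(x)$ lies in the convex hull of $0$ and the points of $\Gamma$ within distance $\varepsilon R$ of $x$.*
3. *$\mathcal L$ has at most $2nR+1$ eigenvalues below $1/2$.*
4. *$\|p_x\|_{L^4(\pi)}\le8nR$ whenever $|x|\le2/\delta$.*

### 4.2 TWISTING THE PATH

Let $2\le j<n$. A path $\Gamma'$ is a *twist of $\Gamma$ at edge $j$* if some orthogonal map $Q$ fixes $\theta_{j-1}$ and $\theta_j$, and
$$\theta_i'=\theta_i\quad(i\le j),\qquad \theta'_i=Q\theta_i\quad(i>j).$$
Primes denote objects built from $\Gamma'$. The two potentials agree outside $\mathcal H=\bigcup_{i\ge j}(E_i\cup E_i')$.

**Proposition 5 (Approximate intertwining).** *Let $\Gamma$ and $\Gamma'$ be good paths related by a twist at edge $j$. There is a contraction $W:L^2(\pi')\to L^2(\pi)$ with the following properties.*

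1. *$Wf=f$ and $W^*f=f$ whenever $f$ vanishes on $\mathcal H$.*
2. *$\|F(\mathcal L)W-WF(\mathcal L')\|_{\rm op}$ is negligible for every slow filter $F$.*
3. *$|\min\{\lambda_k,1/2\}-\min\{\lambda_k',1/2\}|$ is negligible, uniformly in $k$.*

The mechanism is that variation across an edge costs energy at least $1$. In an eigenfunction of energy below $1/2$, such variation decays exponentially toward the middle of the edge. The eigenfunction can therefore be cut there, and its second part rotated.

### 4.3 FROM OPERATORS TO ORACLE REPLIES

A sampler may query points of extremely small density, where an $L^2(\pi)$ estimate alone says little. We handle these points by running the diffusion for a short time.

**Lemma 6 (Bounded progress).** *There is an integer $2\le m\le CR$ with the following property. Let $\Gamma$ be good, let $j\ge0$, and suppose $|\langle x,\theta_i\rangle|\le2\varepsilon\max\{|x|,R\}$ for all $i>j$. Then the diffusion started from $x$ meets $\bigcup_{i\ge j+m}E_i$ by time $R$ only with negligible probability.*

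**Proposition 7 (Indistinguishable replies).** *In the setting of Proposition 5, assume $j\ge m$. Suppose that each query point $z\in\{x,y\}$ satisfies*
$$|\langle z,\theta_i\rangle|\le\varepsilon|z|\quad\text{and}\quad|\langle z,\theta_i'\rangle|\le\varepsilon|z|\qquad\text{for all }i>j-m.$$
*Then the exact values of (O1) agree for $\pi$ and $\pi'$, and those of (O3) differ by a negligible amount. Those of (O2) differ by at most $N^7\rho(\mathcal H)$ plus a negligible amount.*

Each round thus reveals at most $m=O(d^3)$ further edges. The path has $n$ edges and Poincaré constant $O(n^2d^6)$, which produces the square root.

## 5 RELATED WORK AND DISCUSSION

The closest work concerns spectral preconditioning and oracle lower bounds. To our knowledge, no earlier sampling lower bound gives the algorithm access to the inverse generator or its spectral kernels.

**Spectral preconditioning.** LAWGD and its scale-free rate are due to Chewi et al. (2020). Data-driven versions appear in Li & Marzouk (2025), Xu et al. (2025) and Anonymous (2027). Xu et al. also give a discrete-time recursion with an $O(h^2)$ remainder in the step size $h$. Anonymous (2027) proves a polynomial lower bound on the number of random Gaussian features needed to represent slow modes, and that bound leaves room for adaptive representations. Theorem 1 concerns the sampling stage and does not depend on the representation.

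**Lower bounds for sampling.** With value and gradient queries, Ge et al. (2018) and He & Zhang (2025) prove exponential lower bounds for non-log-concave targets. Zhou & Suzuki (2026) prove a bound linear in the log-Sobolev condition number, even from a Gaussian warm start. These arguments use the fact that the potential is unchanged away from a hidden region, which fails for $\mathcal T$. Xun & Price (2026) and Kou & Wang (2026) treat another nonlocal oracle, the smoothed score, and obtain bounds polynomial in $d$. With sufficiently $L^2$-accurate smoothed scores, $\mathrm{poly}(d)$ steps achieve constant accuracy on all of $\mathcal C(d,\kappa)$ (Chen et al., 2023). Theorem 1 therefore separates the two learned objects exponentially.

**Sources of the techniques.** Hidden paths and sequentially revealed directions are classical in oracle complexity (Hirsch et al., 1989; Nemirovski, 1994; Carmon et al., 2020). Cutting and reassembling eigenfunctions is in the spirit of transplantation (Buser, 1986), and our decay estimate uses the method of Agmon (1982). Mixture decompositions of functional inequalities are standard; see Ge et al. (2018). Theorem 2 adapts the usual conversion of a flow into a random path (Lyons & Peres, 2016), and a similar square root appears in quantum walks on electric networks (Belovs, 2013). The new ingredient is a family of positive densities on which the nonlocal operator itself reveals only one stretch of the path at a time.

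## 6 CONCLUDING REMARKS

The transport operator lets the ideal flow cover a long distance in unit time. On our targets, its values reveal only the next short stretch of that distance, so a discrete sampler must still follow the whole route.

The result has several restrictions. It concerns black-box use of the operator, and does not apply to a sampler that keeps training samples or inspects model parameters. It requires nonzero evaluation error, although exponentially small random noise is enough. It does not cover truncations that include eigenvalues of at least $1/2$, or the untruncated operator applied to unsmoothed point masses. The hard targets are not log-concave. Finally, the bounds match in rounds, and the optimal total number of queries remains open.

# APPENDIX

## A PROOFS OF MAIN RESULTS

### A.1 PROOF OF THEOREM 1

*Proof.* Take $n=\lfloor\sqrt{\kappa/3}/R\rfloor$ and set $j_t=2+tm$. We may assume $j_q+2\le n$, since otherwise the claimed bound is negative for large $C$. In particular $q,n\le N$ and $n\ge\sqrt\kappa/(4R)$. By Proposition 4, every target (2) belongs to $\mathcal C(d,\kappa)$.

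**A random path.** Let $Q_3,\dots,Q_n$ be independent Haar matrices in the subgroup of $O(d)$ that fixes $e_1$ and $e_2$. Let $S$ be the cyclic shift $e_i\mapsto e_{i+1}$. Define
$$A_2=I,\qquad A_i=A_{i-1}Q_iS,\qquad \theta_1=e_1,\qquad\theta_i=A_ie_2.$$
Then $A_ie_1=\theta_{i-1}$. Replacing $Q_{j+1}$ by another element of the subgroup twists the path at edge $j$.

Given $Q_3,\dots,Q_{i-1}$, the vector $\theta_i=A_{i-1}Q_ie_3$ is uniform on the unit sphere orthogonal to $\theta_{i-2}$ and $\theta_{i-1}$. Let $z$ be any random vector such that $Q_i$ is independent of $(z,Q_3,\dots,Q_{i-1})$. The spherical cap bound gives
$$\mathbb P\big(|\langle z,\theta_i\rangle|>\varepsilon|z|\big)\le2e^{-\varepsilon^2(d-2)/2}\le N^{-20}. \tag{3}$$
Hence the path is good except with probability $N^{-18}$. By (1), the event $z\in E_i$ requires the event in (3) for $\theta_{i-1}$ or for $\theta_i$.

**A simulated run.** For each round $t$, draw a fresh independent copy $(Q_i^t)_i$ of these matrices. For $j_t\le l\le n$, let $\Gamma^{t,l}$ be the path built from
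$$Q_3,\dots,Q_l,\ Q^t_{l+1},\dots,Q_n^t.$$
Then $\Gamma^{t,n}=\Gamma$, and $\Gamma^{t,l+1}$ is a twist of $\Gamma^{t,l}$ at edge $l$. In the simulated run, answer round $t$ with the exact values for $\Gamma^{t,j_t}$.

The queries of round $t$ are then determined by the sampler's seed, by $Q_3,\dots,Q_{j_{t-1}}$, and by the copies from earlier rounds. Given these data, the matrices of index greater than $j_{t-1}$ in each $\Gamma^{t,l}$ are independent and Haar distributed.

Consider the following three conditions, for all $t$ and $l$.

- The path $\Gamma^{t,l}$ is good. This fails with probability at most $N^2\cdot N^{-18}$.
- Each query point $z$ of round $t$ satisfies $|\langle z,\theta_i^{t,l}\rangle|\le\varepsilon|z|$ for all $i>j_{t-1}$. By (3), this fails with probability at most $2N^4\cdot N^{-20}$.
- Each density submitted in round $t$ satisfies $\rho(\mathcal H^{t,l})\le N^{-13}$, where $\mathcal H^{t,l}$ is the set $\mathcal H$ for the pair $\Gamma^{t,l},\Gamma^{t,l+1}$. By (1), (3) and Fubini's theorem, $\mathbb E\rho(\mathcal H^{t,l})\le4N^{-19}$. By Markov's inequality, this condition fails with probability at most $N^3\cdot4N^{-6}$.

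All three hold with probability at least $1-1/N$. On that event, Propositions 5 and 7 apply to every consecutive pair, because $l-m\ge j_{t-1}$. Summing over at most $N$ twists, the simulated replies differ from the exact values for $\Gamma$ as follows: by zero for (O1), by at most $2N^{-5}\le\delta$ for (O2), and negligibly for (O3) and (O4). They are therefore admissible for $\Gamma$.

**The actual oracle.** In round $t$, let the oracle for $\Gamma$ return the exact value for $\Gamma^{t,j_t}$ whenever that value is admissible for $\Gamma$. Otherwise, let it return the exact value for $\Gamma$. This oracle is always admissible, and the actual and simulated runs coincide with probability at least $1-1/N$.

The simulated output is determined by data independent of $Q_{j_q+1},\dots,Q_n$. By (1) and (3), it lies in $G=\bigcup_{i\ge j_q+2}E_i$ with probability at most $2N^{-19}$. The actual output thus lies in $G$ with probability at most $2/N$. Fix $\Gamma$ and the copies so that this bound holds conditionally. Since $\pi(G)\ge(n-j_q-1)/(2n)$,
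$$\mathrm{TV}(\widehat\pi,\pi)\ge\frac12-\frac{qm+3}{2n}-\frac2N\ge\frac12-\frac{CR^2(q+1)}{\sqrt\kappa}.\qquad\square$$

### A.2 PROOF OF THEOREM 2

*Proof.* Let $v=\mathcal Tu_\gamma$ and $J=-\pi v$. These fields are smooth, and
$$\nabla\cdot J=\gamma-\pi,\qquad\|v\|_\pi^2=\langle u_\gamma,\mathcal L^{-1}u_\gamma\rangle_\pi\le\kappa.$$
Set $s=(C_0d^7)^{-1/2}$ and $a=s/d$. Partition $\mathbb R^d$ by a uniformly shifted grid of cubes of side $a$. Averaged over the shift, the integral of a function over all faces normal to $e_i$ equals $a^{-1}$ times its integral over $\mathbb R^d$.

**An ideal walk.** Let $\Phi(D,f)$ be the outward flux of $J$ through the face $f$ of the cube $D$. By the divergence theorem,
$$\omega(D):=\pi(D)+\sum_f\Phi(D,f)_+=\gamma(D)+\sum_f\Phi(D,f)_-. \tag{4}$$
Start in the cube containing a draw from $\gamma$. From $D$, cross the face $f$ with probability $\Phi(D,f)_+/\omega(D)$. With the remaining probability $\pi(D)/\omega(D)$, stop and output a draw from $\pi$ conditioned on $D$.

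If $\mathsf P$ is the substochastic transition matrix, (4) reads $\omega=\gamma+\omega\mathsf P$. The expected number of visits to $D$ is therefore at most $\omega(D)$. Moreover,
$$\mathbb E\sum_D\omega(D)\le1+a^{-1}\sum_i\int|J_i|\le1+a^{-1}\sqrt{d\kappa}=O(d^5\sqrt\kappa). \tag{5}$$
So, for almost every shift, the walk stops almost surely. Its output law is a probability measure dominated by $\pi$, and hence equals $\pi$.

**Estimating one step.** At each visit to $D$, query $M$ fresh uniform points on each face and $M$ in the interior. Replace the fluxes by their empirical estimates, and replace $\pi|_D$ by $a^dM^{-1}\sum_i\pi(z_i)\delta_{z_i}$ over the interior points. Choose an exit or an output point in proportion to these weights. This takes one round.

Put $\bar\pi_D=\sup_D\pi$. By a variance bound and the oracle tolerance, the expected absolute errors in $\pi(D)$ and in the fluxes sum to at most
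$$e_D=\frac{a^d\bar\pi_D}{\sqrt M}+2d\delta a^{d-1}\bar\pi_D+\frac1{\sqrt M}\sum_f\Big(a^{d-1}\bar\pi_D\int_f\pi|v|^2\Big)^{1/2}.$$
Let $\mu$ and $\widehat\mu$ be the ideal and estimated weight measures on exits and output points. Their masses are $\omega=\omega(D)$ and $\widehat\omega$. The interior part of $\widehat\mu$ is unbiased, so
$$\Big\|\mathbb E\frac{\widehat\mu}{\widehat\omega}-\frac\mu\omega\Big\|_1\le\frac{\mathbb E|\widehat\omega-\omega|+\|\mathbb E\widehat\mu-\mu\|_1}{\omega}\le\frac{2e_D}{\omega}.$$
Given the past, the two steps can thus be coupled with failure probability $e_D/\omega(D)$. By the bound on visits, the whole walks can be coupled with failure probability at most $\sum_De_D$.

**Summing the errors.** The Hessian bound shows that the average of $V$ over $y+[-s,s]^d$ is at most $V(y)+1/2$. Jensen's inequality then gives $\bar\pi_D\le e^{1/2}(2s)^{-d}\pi(D+[-s,s]^d)$. Averaging over the shift,
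$$\mathbb E\sum_Da^d\bar\pi_D\le e^{1/2}\Big(1+\frac a{2s}\Big)^d\le e.$$
Also $\mathbb E\sum_{D,f}\int_f\pi|v|^2\le2d\kappa/a$. By Cauchy–Schwarz,
$$\mathbb E\sum_De_D\le\frac{Cd}{a}\big(\delta+\sqrt{\kappa/M}\big)\le Cd^{11/2}\big(\delta+\sqrt{\kappa/M}\big).$$
For a suitable $M=O(d^{11}\kappa/\eta^2)$, this is at most $\eta/3$. Each round then uses $(4d+1)M\le N$ queries.

Stop after $q=O(d^5\sqrt\kappa/\eta)$ rounds, returning an arbitrary point if the walk has not ended. By (5), this adds error at most $\eta/3$. All queries lie within distance $q+1$ of the initial Gaussian draw, so they leave the allowed ball with probability less than $\eta/3$ for large $d$. $\square$

## B ADDITIONAL THEORY FOR THE HIDDEN-PATH TARGETS

### B.1 ANALYTIC TOOLS

We use two results from Bakry et al. (2014, Sections 5.2 and 5.6).

*Gross's theorem.* Suppose $\mathrm{Ent}_\pi(f^2)\le4\|\nabla f\|_\pi^2+D\|f\|_\pi^2$ for all $f$, with $D\ge0$. Then $\|P_tf\|_{L^s(\pi)}\le e^D\|f\|_{L^r(\pi)}$ whenever $r>1$ and $s-1=e^t(r-1)$.

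*Wang's Harnack inequality.* Suppose $\nabla^2V\succeq-\beta I$ with $\beta\ge1$. For $f\ge0$ and $s\ge2$, we have $(P_1f(x))^s\le e^{2\beta|x-y|^2}P_1(f^s)(y)$.

We also need an interior gradient estimate. Let $g$ be $C^1$ on the closed ball $B=\bar B(x,1)$, and suppose $|\nabla V|\le A$ on $B$, with $A\ge1$. Then
$$|\nabla g(x)|\le4Ad^{3/2}\sup_B|g|+2\sup_B|\mathcal Lg|. \tag{6}$$

To prove (6), recall that on a cube of half-width $s$ centered at $z$,
$$|\partial_ig(z)|\le\frac ds\sup|g|+\frac s2\sup|\Delta g|$$
(Gilbarg & Trudinger, 2001, Section 3.4). By mollification, a bounded distributional Laplacian suffices. Put $r(z)=1-|z-x|$ and $\Theta=\sup_Br|\nabla g|$. Take $s=r(z)/(2A\sqrt d)$, and align one axis of the cube with $\nabla g(z)$. On this cube, $|\Delta g|\le\sup_B|\mathcal Lg|+2A\Theta/r(z)$. Hence
$$\Theta\le2Ad^{3/2}\sup_B|g|+\sup_B|\mathcal Lg|+\Theta/2,$$
which gives (6).

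### B.2 PROOF OF PROPOSITION 4

*Proof.* **The bump.** The function $U-|z|^2/2$ is nonnegative and convex, and it is $o(1)$ on $|z|^2\le2d$. Thus $\nu=Z^{-1}\gamma(0)e^{-U}$ with $1/2\le Z\le1$, and $\nu\le2\gamma$. By the Bakry–Émery criterion, both $\nu$ and $\gamma$ satisfy $\mathrm{Ent}(f^2)\le2\,\mathbb E|\nabla f|^2$, and both have Poincaré constant at most $1$.

Put $b=(1-|z|^2/(\varepsilon R)^2)^{-1}=1+2U/(\varepsilon R)^2$. Then $\nabla U=b^2z$ and $\|\nabla^2U\|\le5b^3$. If $U\le4R^2$, then $b\le C$. Otherwise $b^4e^{-U}\le Ce^{-2R^2}$. In either case,
$$b(z)^4\nu(z)\le C(\nu(z)+\gamma(x))\qquad\text{for }|x|\le2R.$$
Consequently, for any interval $I\subset[0,n]$, the density $\sigma_I=\frac1{2n}\int_I\nu(\cdot-\Gamma(s))\,ds$ satisfies
$$|\nabla\sigma_I|\le CR(\sigma_I+\gamma),\qquad\|\nabla^2\sigma_I\|\le CR^2(\sigma_I+\gamma). \tag{7}$$

This gives $\|\nabla^2V\|\le CR^2$ on $B(0,2R)$. Outside that ball, $V-|x|^2/2$ is constant, so the Hessian bound is global and the spectrum is discrete. The moment bound and $\pi\ge\gamma/2$ are immediate. Differentiating (2) proves part 2, with
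$$\alpha\pi=\tfrac12\gamma+\tfrac1{2n}\int_0^n(b^2\nu)(x-\Gamma(s))\,ds.$$

**The Poincaré constant.** Let $\nu_s=\nu(\cdot-\Gamma(s))$, $\bar\nu=n^{-1}\int_0^n\nu_s\,ds$ and $g(s)=\mathbb E_{\nu_s}f$. Since $|\dot\Gamma|^2\le2R^2$,
$$(g(s)-g(0))^2\le n\int_0^n|g'|^2\le2n^2R^2\,\mathbb E_{\bar\nu}|\nabla f|^2.$$
Therefore $\mathbb E_{\bar\nu}(f-g(0))^2\le(1+2n^2R^2)\mathbb E_{\bar\nu}|\nabla f|^2$. Since $\nu\le2\gamma$, we also have
$$\mathbb E_\gamma(f-g(0))^2\le3\,\mathrm{Var}_\gamma f\le3\,\mathbb E_\gamma|\nabla f|^2.$$
Averaging the two bounds gives $C_P\le3n^2R^2$, which completes part 1.

**Counting slow modes.** Split $[0,n]$ into intervals of length $1/(2R)$. This writes $\pi$ as a mixture of $2nR+1$ components, each of weight at least $1/(4nR)$.

Each component other than $\gamma$ is the convolution of $\nu$ with the uniform law on a segment of length at most $1$. That uniform law is a $1$-Lipschitz image of a standard Gaussian. By tensorization, every component satisfies
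$$\mathrm{Ent}(f^2)\le4\,\mathbb E|\nabla f|^2,\qquad\mathrm{Var}(f)\le2\,\mathbb E|\nabla f|^2.$$
A function with mean zero under every component thus has Rayleigh quotient at least $1/2$. The min–max principle proves part 3.

**The heat kernel.** Decomposing entropy over the same components gives
$$\mathrm{Ent}_\pi(f^2)\le4\|\nabla f\|_\pi^2+\log(4nR)\|f\|_\pi^2.$$
By Gross's theorem, $\|P_{d-1}f\|_{L^s(\pi)}\le4nR\|f\|_{L^{4/3}(\pi)}$ for $s=1+e^{d-1}/3$.

Integrate Wang's inequality, with $\beta=CR^2$, over $y\in B(0,2R)$. This ball has mass at least $1/2$. For $|x|\le2N^4$, we obtain
$$|P_1g(x)|\le\big(2e^{CR^2N^8}\big)^{1/s}\|g\|_{L^s(\pi)}\le2\|g\|_{L^s(\pi)}.$$
Hence $|P_df(x)|\le8nR\|f\|_{L^{4/3}(\pi)}$, and duality proves part 4. $\square$

### B.3 PROOF OF PROPOSITION 5

*Proof.* Write
$$\pi=\tfrac12\gamma+\sigma_0+\sigma,\qquad\pi'=\tfrac12\gamma+\sigma_0+\sigma',$$
where $\sigma_0=\sigma_{[0,j-1/2]}$, $\sigma=\sigma_{[j-1/2,n]}$ and $\sigma'(Qx)=\sigma(x)$. Define
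$$\zeta=\sigma/\pi,\qquad Wf=(1-\zeta)f+\zeta\,(f\circ Q).$$
Direct calculation gives
$$\langle g,Wf\rangle_\pi=\int gf\,(\tfrac12\gamma+\sigma_0)+\int g\,(f\circ Q)\,\sigma,$$
$$\|f\|_{\pi'}^2-\|Wf\|_\pi^2=\int\zeta(1-\zeta)(f\circ Q-f)^2\,d\pi. \tag{8}$$
Thus $W$ is a contraction, and $W^*$ is the same construction with the two paths exchanged. Part 1 follows because $\sigma$ and $\sigma'$ are supported in $\mathcal H$.

**Geometry of the cut.** Let $z_0$ be the midpoint of edge $j$, and set $B=B(z_0,R/4)$ and $B_0=B(z_0,R/5)$. By goodness, points of earlier edges satisfy $|\langle\cdot,\theta_j\rangle|\le\varepsilon R$, and points of later edges satisfy $|\langle\cdot,\theta_{j-1}\rangle|\le\varepsilon R$. On the first half of edge $j$ we have $\langle\cdot,\theta_{j-1}\rangle\ge R/2$, and on the second half $\langle\cdot,\theta_j\rangle\ge R/2$. Goodness and (1) also give $E_i\cap E_l=\emptyset$ for $i<j<l$. These facts hold for both paths, and they have two consequences.

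- (a) The ball $B$ meets no tube other than $E_j$. On $B$, the densities $\pi$ and $\pi'$ agree and are invariant under every orthogonal map fixing $\theta_{j-1}$ and $\theta_j$.
- (b) The support of $\sigma_0$ meets the supports of $\sigma$ and $\sigma'$ only inside $B_0$.

Fix a normalized eigenfunction $\phi$ of $\mathcal L'$ with eigenvalue $\lambda<1/2$, and put $\psi=\phi\circ Q-\phi$. Proposition 4 gives $|\phi(x)|=e^{\lambda d}|\langle p_x',\phi\rangle_{\pi'}|\le e^{O(d)}$ on $B(0,3R)$. By (6), also $|\nabla\phi|\le e^{O(d)}$ on $B(0,2R)$.

**Step 1: $\psi$ is negligible in $H^1(B_0,\pi)$.** First suppose that $Q$ is the reflection in $e^\perp$, for a unit vector $e$ orthogonal to $\theta_{j-1}$ and $\theta_j$. Set $\ell(x)=\langle x,e\rangle$. By (a) and Proposition 4, $\mathcal L\ell=\alpha\ell$ in $B$, with $\alpha\ge1$. For Lipschitz $g$ vanishing on $\partial B$,
$$\int_B|\nabla(g\ell)|^2d\pi=\int_B\big(\ell^2|\nabla g|^2+g^2\ell\,\mathcal L\ell\big)d\pi\ge\int_B(g\ell)^2d\pi. \tag{9}$$

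In $B$, we have $\mathcal L\psi=\lambda\psi$. The quotient $\psi/\ell$ is smooth, because $\psi$ is smooth and vanishes on $\{\ell=0\}$. Take
$$\chi(x)=e^{(R/4-|x-z_0|)/4}-1,$$
so that $\chi=0$ on $\partial B$ and $|\nabla\chi|=(\chi+1)/4$. Apply (9) with $g=\chi\psi/\ell$, and test the eigenvalue equation against $\chi^2\psi$. With norms in $L^2(B,\pi)$,
$$\|\chi\psi\|^2\le\|\nabla(\chi\psi)\|^2=\lambda\|\chi\psi\|^2+\tfrac1{16}\|(\chi+1)\psi\|^2\le\tfrac58\|\chi\psi\|^2+\tfrac18\|\psi\|^2.$$
Since $\|\psi\|\le2$, both $\|\chi\psi\|$ and $\|\chi\nabla\psi\|$ are at most $C$. On $B_0$ we have $\chi\ge e^{R/80}-1$, which proves the claim for reflections.

This argument uses only (a), so it applies to $\phi\circ H-\phi$ for every such reflection $H$. A general $Q$ is a product of at most $d$ of them, each an isometry of $H^1(B_0,\pi)$. The claim follows by telescoping.

**Step 2: $(\mathcal L-\lambda)W\phi$ is negligible in $L^2(\pi)$.** The function $W\phi$ is smooth and equals $\phi$ outside $\mathcal H$, so it lies in the domain of $\mathcal L$. The product rule gives
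$$\begin{aligned}(\mathcal L-\lambda)W\phi={}&(1-\zeta)\nabla(V-V')\cdot\nabla\phi+\zeta\,\nabla(V-V'\circ Q)\cdot\nabla(\phi\circ Q)\\&+\psi\,\mathcal L\zeta-2\nabla\zeta\cdot\nabla\psi.\end{aligned}\tag{10}$$
This vanishes outside $\mathcal H\subset\{R/2\le|x|\le2R\}$. On $\mathcal H$, (7) bounds $\nabla V$, $\nabla V'$, $\nabla\zeta$ and $\mathcal L\zeta$ by $d^{O(1)}$. There are four cases.

- On $B_0$, the first two terms vanish by (a). The last two have negligible norm by Step 1.
- Near a point of $\mathrm{supp}\,\sigma_0\setminus B_0$, (b) gives $\sigma=\sigma'=0$. All terms vanish.
- Near a point of $\mathrm{supp}\,\sigma\setminus B_0$, (b) gives $\pi=\frac12\gamma+\sigma=\pi'\circ Q$, so the second term vanishes. Here $1-\zeta=\frac12\gamma/\pi$. This function and its first two derivatives are bounded by $d^{O(1)}\gamma/\pi$. Thus (10) is at most $e^{O(d)}\gamma/\pi$ in absolute value.
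- At every remaining point, $\pi=\frac12\gamma$, and the same bound holds.

The squared norm of (10) outside $B_0$ is therefore at most
$$e^{O(d)}\int_{\mathcal H}\gamma^2/\pi\le e^{O(d)}\gamma(|x|\ge R/2),$$
which is negligible. The same cases show that the integral in (8) is negligible for $f=\phi$.

**Step 3: filters and eigenvalues.** Let $\Pi$ and $\Pi'$ project onto the eigenvalues below $1/2$. Their ranks are at most $2nR+1$. Put $\mathcal A=F(\mathcal L)W-WF(\mathcal L')$. By the spectral theorem,
$$\|\mathcal A\phi\|_\pi=\|(F(\mathcal L)-F(\lambda))W\phi\|_\pi\le\mathrm{Lip}(F)\,\|(\mathcal L-\lambda)W\phi\|_\pi.$$
Hence $\|\mathcal A\Pi'\|$ is negligible. Exchanging the paths and taking adjoints shows that $\|\Pi\mathcal A\|$ is negligible. Finally, $(I-\Pi)\mathcal A(I-\Pi')=0$, because $F$ vanishes on $[1/2,\infty)$. This proves part 2.

Suppose $\lambda_k'<1/2$, and let $f$ be a unit vector in the span of $\phi_0',\dots,\phi_k'$. By Step 2, (8) and the rank bound, there is a negligible $\epsilon$ such that
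$$\|Wf\|_\pi^2\ge1-\epsilon,\qquad\langle Wf,\mathcal LWf\rangle_\pi\le\|W\mathcal L'f\|_\pi+\epsilon\le\lambda_k'+\epsilon.$$
The min–max principle gives $\lambda_k\le\lambda_k'+2\epsilon$. Symmetry proves part 3. $\square$

### B.4 PROOF OF LEMMA 6

*Proof.* Write the diffusion as $dX_t=-\alpha_t(X_t-\bar v_t)\,dt+\sqrt2\,dZ_t$, where $Z$ is Brownian motion. Doob's inequality, applied to $e^{|Z_t|^2/(4R)}$, shows that
$$\sup_{t\le R}\sqrt2|Z_t|\le\varepsilon R$$
except with probability $2^{d/2}e^{-\varepsilon^2R/8}$. This is negligible, and we work on the event displayed.

Put $a(s,t)=\exp(-\int_s^t\alpha)$. Solving the linear equation for $X-\sqrt2Z$ pathwise gives
$$X_t=a(0,t)x+\int_0^ta(s,t)\alpha_s\bar v_s\,ds+\xi_t,\qquad \xi_t=\sqrt2Z_t-\sqrt2\int_0^ta(s,t)\alpha_sZ_s\,ds.$$
Since $\int_0^ta(s,t)\alpha_s\,ds\le1$, we have $|\xi_t|\le2\varepsilon R$ for $t\le R$.

Let $\tau_l$ be the hitting time of $\bigcup_{i\ge l}E_i$. Suppose $l>j$ and $\tau_l\le R$. Before $\tau_l$, the point $\bar v_s$ lies in the convex hull of $\Gamma(0),\dots,\Gamma(l-1)$. Hence $|\langle\bar v_s,\theta_i\rangle|\le\varepsilon R$ for $i\ge l$.

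Since $|X_{\tau_l}|\le(1+\varepsilon)R$, the representation gives $|a(0,\tau_l)x|\le3R$. The hypothesis on $x$ then yields
$$|\langle X_{\tau_l},\theta_i\rangle|\le6\varepsilon R+\varepsilon R+2\varepsilon R=0.09R\qquad(i\ge l).$$
By (1), $X_{\tau_l}$ is at distance greater than $R/2$ from every $E_i$ with $i>l$.

Within distance $R/2$ of $X_{\tau_l}$, the drift is at most $CR$. Up to time $R$, every noise increment is at most $2\varepsilon R$. Thus $\tau_{l+1}\le R$ implies $\tau_{l+1}\ge\tau_l+c_1$, for an absolute constant $c_1>0$. Taking $m=2+\lceil R/c_1\rceil$ forces $\tau_{j+m}>R$. $\square$

### B.5 PROOF OF PROPOSITION 7

*Proof.* Let $z$ be any point of $\bar B(x,1)\cup\{y\}$. It satisfies the hypothesis of Lemma 6 with index $j-m$, for both paths. By (1), it lies outside $\mathcal H$. Hence $V=V'$ on $\bar B(x,1)$, which proves the claim for (O1). On this ball, $|\nabla V|\le3N^4$.

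Drive the two diffusions from $z$ with the same Brownian motion. They agree until their first entrance time $\tau$ into $\mathcal H$. Applying Lemma 6 to both paths shows that $\mathbb P(\tau\le R)$ is negligible.

Let $\tilde p_z$ be the density, relative to $\pi$, of $X_d$ on the event $\{\tau>d\}$. It vanishes on $\mathcal H$ and is the same for both targets. Since $0\le\tilde p_z\le p_z$, interpolation and Proposition 4 give
$$\|p_z-\tilde p_z\|_\pi\le\mathbb P(\tau\le d)^{1/3}(8nR)^{2/3}. \tag{11}$$
This is negligible, and the same holds for $p_z'$.

By Proposition 5, if $f$ and $g$ vanish on $\mathcal H$ and $F$ is a slow filter, then
$$\big|\langle f,F(\mathcal L)g\rangle_\pi-\langle f,F(\mathcal L')g\rangle_{\pi'}\big|\le\epsilon\,\|f\|_\pi\|g\|_\pi \tag{12}$$
for a negligible $\epsilon$.

**Slow kernels.** The function $\tilde F(\lambda)=e^{2d\lambda}F(\lambda)$ is a slow filter, and
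$$K_F(z,y)=\langle p_z,\tilde F(\mathcal L)p_y\rangle_\pi.$$
By (11) and (12), $K_F(z,y)-K_F'(z,y)$ is negligible, uniformly over $z\in\bar B(x,1)$. Applying $\mathcal L$ in $z$ replaces $F$ by the slow filter $\lambda F(\lambda)$. Estimate (6) therefore shows that the difference of the gradients is negligible too.

**Velocities.** Let $w$ and $w'$ be the clipped ratios in (O2). They agree outside $\mathcal H$, and
$$\int_{\mathcal H}w\,d\pi\le\rho(\mathcal H),\qquad\int_{\mathcal H}w'\,d\pi'\le\rho(\mathcal H).$$
In particular, $|\mathbb E_\pi w-\mathbb E_{\pi'}w'|\le\rho(\mathcal H)$. The function $h=\mathcal L^{-1}w$ is $C^1$ by elliptic regularity. With $w_0=w\mathbf 1_{\mathcal H^c}$, decompose it as
$$h(z)=\int_0^R\big(P_tw(z)-\mathbb E_\pi w\big)dt+\mathcal L^{-1}P_R(w\mathbf 1_{\mathcal H})(z)+\mathcal L^{-1}P_Rw_0(z),$$
and decompose $h'$ in the same way. We compare the three terms in turn.

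By the coupling, the first terms differ by at most $Re^{d^2}\mathbb P(\tau\le R)+R\rho(\mathcal H)$.

For $z'\in\mathcal H$, the kernel of $\mathcal L^{-1}P_R$ at $(z,z')$ is $\langle p_z,\mathcal L^{-1}P_{R-2d}\,p_{z'}\rangle_\pi$. Its absolute value is at most $C_P(8nR)^2\le22N^2$. Each second term is thus at most $22N^2\rho(\mathcal H)$ in absolute value.

Both spectra lie in $\{0\}\cup[1/N,\infty)$. Define $G(\lambda)=e^{-(R-d)\lambda}/\lambda$ for $\lambda\ge1/N$, set $G(0)=0$, and interpolate linearly in between. The third term equals $\langle p_z,G(\mathcal L)w_0\rangle_\pi$. The function $(G-G(1/2))\mathbf 1_{[0,1/2]}$ is a slow filter, and it differs from $G$ everywhere by at most $G(1/2)$, which is negligible. Since $\|w_0\|_\pi\le e^{d^2}$, (11) and (12) show that the third terms differ negligibly.

Altogether, on $\bar B(x,1)$, the difference $|h-h'|$ is at most $45N^2\rho(\mathcal H)$ plus a negligible amount. On the same ball,
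$$|\mathcal L(h-h')|=|\mathbb E_{\pi'}w'-\mathbb E_\pi w|\le\rho(\mathcal H).$$
Applying (6) with $A=3N^4$ bounds $|\nabla h(x)-\nabla h'(x)|$ by $N^7\rho(\mathcal H)$ plus a negligible amount, as claimed. $\square$
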